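# Learning Local Stackelberg Equilibria from a Mean-Based Agent with a Radius-Free, Near-Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal plays a repeated $m\times n$ game against a mean-based learning agent whose utilities she does not know. Ananthakrishnan, Dagan and Yang (2025) bound the number of rounds she needs to find an $(\varepsilon,\delta)$-approximate local Stackelberg equilibrium by a polynomial times $\exp(1/(\varepsilon\delta))$, and prove a lower bound of $\exp(\Omega(1/\varepsilon))$. We remove the radius $\delta$ from the exponent. Our only assumption on the game, which is implied by theirs, is that the vertices of the best-response polytopes are nondegenerate with margin $\rho$. For every $\delta\le\rho/4$, our algorithm uses
$$\mathrm{poly}(m,n)\cdot\log\frac1\delta\cdot\exp\left(O\left(\min\left\{\frac{\log(1/\rho)}{\varepsilon\rho},\ n\log\frac1{\varepsilon\rho}\right\}\right)\right)$$
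rounds against fictitious play. The same exponent holds against general mean-based agents after a burn-in period. We prove that this exponent is optimal up to a logarithmic factor, and up to a constant factor when $\rho$ is fixed and $n\ge1/\varepsilon$. The range of radii is optimal up to a constant factor. Under smoothed analysis, the guarantee improves from doubly to singly exponential.

## 1 Introduction

A principal who does not know her opponent's utilities must infer them from the opponent's play. This is hard when the opponent, called the *agent*, is a *mean-based* learner such as Fictitious Play or Multiplicative Weights. Such an agent responds to the average of everything the principal has played. Moving that average a constant distance multiplies the length of the interaction by a constant, so learning the global Stackelberg value can take exponentially many rounds (Brown et al., 2023).

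Ananthakrishnan, Dagan and Yang (2025), henceforth ADY, proposed a local target. An $(\varepsilon,\delta)$-*local Stackelberg equilibrium* (LSE) is a strategy whose value cannot be raised by more than $\varepsilon\delta$ within $\ell_1$ distance $\delta$. Their main theorem (Theorem 3.1) gives the round bound
$$\mathrm{poly}\big(m,n,1/R_{\min},\log(1/\underline\sigma)\big)\cdot\exp\big(1/(\varepsilon\delta)\big).\tag{1}$$
Here $R_{\min}$ measures how far each best-response polytope reaches into the simplex, and $\underline\sigma$ bounds the singular values of all $m\times m$ constraint submatrices from below. Their lower bound (Theorem 4.1) is $\exp(\Omega(1/\varepsilon))$.

The gap is large because $\delta$ is small. Although (1) is stated without a condition on $\delta$, its proof runs a neighborhood search at radius $\delta$, and that search is guaranteed only for radii $o(\underline\sigma^2/m^4)$ (ADY, Section 3.2). Does certifying a smaller neighborhood really require exponentially more rounds? If it does not, which quantity belongs in the exponent?

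### 1.1 Our contribution

The relevant quantity is the smallest positive slack $\rho$ at a vertex of a best-response polytope. The singular value assumption of ADY allows us to take $\rho=\min\{\underline\sigma/\sqrt m,\,1/100\}$. Unlike that assumption, ours concerns only feasible vertices.

- **Upper bound (Theorem 3.1).** For all $\delta\le\rho/4$, we replace the exponent of (1) by $O(E)$, where
$$E=\min\left\{\frac{\log(1/\rho)}{\varepsilon\rho},\ n\log\frac1{\varepsilon\rho}\right\}.\tag{2}$$
Against fictitious play, the number of rounds is only logarithmic in $1/\delta$. On the whole range of radii covered by the proof of (1), we have $\rho=\Omega(\sqrt\delta)$, so $E$ is at most an $O(\sqrt\delta\log(1/\delta))$ fraction of $1/(\varepsilon\delta)$.
- **Lower bound (Theorem 4.1).** We raise the lower bound to $\exp(\Omega(\min\{n,1/(\varepsilon\rho)\}))$. For fixed $\rho$, the dependence on $\varepsilon$ is therefore $\exp(\Theta(1/\varepsilon))$. In general, a logarithmic gap in the exponent remains.
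- **Range of radii (Proposition 4.2).** At $\delta=8\rho$, exponentially many rounds in $m$ are needed, even for $n=2$. In particular, (1) also needs a restriction on $\delta$.
- **Smoothed analysis (Theorem 5.1).** The smoothed analysis of ADY supplies a value $\underline\sigma=O(2^{-n})$. At the resulting radii, (1) is $\exp(\Omega(4^n/\varepsilon))$. Our exponent is polynomial in $m$, $n$ and $\log(1/\varepsilon)$.

**Technical Contributions.** The upper bound rests on three ideas.

- **Certifying at vertices.** Within distance $\rho$ of a vertex, the best-response polytopes are cones. An improvement of $\varepsilon\delta$ at distance $\delta$ extends to an improvement of $\Omega(\varepsilon\rho)$. Thus only $O(1/(\varepsilon\rho))$ vertices have to be examined.
- **Reaching a vertex without paying for the dimension.** Walking to one new facet after another would put a factor of $m$ in the exponent. We instead concentrate almost all mass on $O(\rho^{-2})$ coordinates, and isolate a vertex there with a random objective.
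- **Leaving old play in the history.** Erasing old mass down to level $\varepsilon$ at every vertex would cost another factor of $\log(1/\varepsilon)$ in the exponent. We keep the residue as a floor under the strategy and optimize above it.

### 1.2 Related Work

Learning a global Stackelberg equilibrium from best-response queries is studied by Letchford et al. (2009), Peng et al. (2019) and Bacchiocchi et al. (2024). Mean-based learners were introduced by Braverman et al. (2018), and Brown et al. (2023) showed that simulating queries against them can be exponentially expensive. Su and Vlatakis-Gkaragkounis (2026) treat the different problem of planning against such learners in a known game. We know of no earlier improvement of (1).

From ADY we take the model, the idea of moving toward the optimum of an outer approximation that is refined at each crossing, and the hidden-path template for lower bounds. Proposition 4.2 rescales the hidden-action argument of Brown et al. (2023).

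Our climbing steps are those of Frank and Wolfe (1956). We learn constraints by finite differences at a random point, as do Lee et al. (2018). Isolating an optimum with random weights goes back to Mulmuley et al. (1987). Kitahara and Mizuno (2013) use the smallest positive slack at a vertex to analyze the simplex method.

## 2 Model

The principal has action set $\mathcal A$ of size $m\ge2$, and the agent has action set $\mathcal B$ of size $n\ge2$. Their utility matrices are $U_1,U_2\in[0,1]^{m\times n}$. We write $\Delta=\Delta(\mathcal A)$, $c_b=U_1(\cdot,b)$, and $x(S)=\sum_{i\in S}x_i$. An unmarked norm is the $\ell_1$ norm.

**Repeated Games.** In round $t$ the principal plays $x^{(t)}\in\Delta$ and the agent plays an action. Each then observes the other's choice. If the agent reveals a mixed strategy, the principal samples an action from it. The principal knows $U_1$ but not $U_2$.

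### 2.1 Principal's Benchmark

Let $\mathsf{BR}(x)=\arg\max_bU_2(x,b)$ and $F(x)=\max_{b\in\mathsf{BR}(x)}c_b\cdot x$.

**Definition 2.1 (ADY).** A strategy $x\in\Delta$ is an $(\varepsilon,\delta)$-LSE if $F(x')\le F(x)+\varepsilon\delta$ for all $x'\in\Delta$ with $\|x'-x\|\le\delta$.

### 2.2 Agent's algorithm

Let $\bar x^{(t)}$ be the principal's average strategy after $t$ rounds. The agent is *mean-based* with rate $\mu_t\to0$ if, in round $t$, it puts probability at most $\mu_t$ on each action that is more than $\mu_t$ worse than a best response to $\bar x^{(t-1)}$. *Fictitious play* is the case $\mu_t\equiv0$.

We describe our algorithm in terms of queries. An answer to the query $x$ is *$\mu$-valid* if its utility for the agent at $x$ is within $\mu$ of the best. The *cost* of moving between strategies of full support is their Funk distance
$$D(x,x')=\log\max_i\frac{x_i}{x'_i}.$$
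It is nonnegative and satisfies the triangle inequality. Directly from the definition:

- $D(x,(1-\lambda)x+\lambda z)\le-\log(1-\lambda)$ for every $z\in\Delta$ and $\lambda\in[0,1)$.
- $D(x,x')\le\|x-x'\|/\lambda$ if $x'_i\ge\lambda$ wherever $x_i\ne x_i'$.

**Lemma 2.2 (Simulating queries).** Suppose $t_0\ge1$ and $\mu_t\le\mu$ for all $t\ge t_0$. Any adaptive sequence of $Q$ queries of total cost $\Lambda$ can be carried out in at most $(t_0+2Q)e^\Lambda$ rounds. Conditionally on the past, each answer is $\mu$-valid with probability at least $1-n\mu$.

The proof is in Appendix B.

### 2.3 Geometry of the Principal's Problem

Let $h_{b,j}=U_2(\cdot,b)-U_2(\cdot,j)$. The best-response polytope of $b$ is
$$P_b=\{x\in\Delta:\ h_{b,j}\cdot x\ge0\text{ for all }j\ne b\}.$$
When it is nonempty, let $\mathrm{OPT}_b=\max_{x\in P_b}c_b\cdot x$. The *slacks* of $P_b$ are the $m$ coordinates $x_i$ and the $n-1$ *agent slacks* $h_{b,j}\cdot x$. Each slack is linear and $1$-Lipschitz.

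### 2.4 Our Assumption

The principal knows a number $\rho\in(0,1/100]$ for which the following holds.

**Assumption 2.3 ($\rho$-nondegeneracy).** At every vertex of every nonempty $P_b$, exactly $m-1$ slacks vanish, and all other slacks are at least $\rho$.

Almost every game satisfies this for some $\rho>0$. Appendix A derives it from the assumptions of ADY and proves the next lemma.

**Lemma 2.4 (Structure of the polytopes).** Let $P_b$ be nonempty.

**(a)** At any point of $P_b$, any $m$ distinct slacks sum to at least $\rho$.

**(b)** Suppose a set $\mathcal T$ of slacks has sum $\zeta<\rho$ at $x\in P_b$. Then all of $\mathcal T$ vanishes at some vertex $v$, and $\mathcal T$ contains at most $1/\rho-1$ agent slacks. If $|\mathcal T|=m-1$, then $\|x-v\|\le2\zeta/\rho$.

**(c)** Let $\mathcal T$ be the set of slacks vanishing at a vertex. For each $k\in\mathcal T$ there is a vector $d_k$, with $\mathbf1\cdot d_k=0$ and $\|d_k\|\le2/\rho$, on which slack $k$ equals $1$ and the rest of $\mathcal T$ vanishes.

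**(d)** Let $x^0\in P_b$, $0\le o\le x^0$ and $S\subseteq\mathcal A$ satisfy $\|o\|+x^0(\mathcal A\setminus S)\le\rho/2$. Then some $z\in P_b$ agrees with $x^0$ outside $S$ and has all agent slacks, and all $z_i-o_i$ for $i\in S$, at least $\rho/(2m)$. In particular, $\|h_{b,j}\|_\infty\ge\rho$ for all $j\ne b$.

**(e)** Let $v$ be a vertex of $P_b$. If $x\in\Delta$ and $\|x-v\|<\rho$, then $\mathsf{BR}(x)\subseteq\mathsf{BR}(v)$. For each $j\in\mathsf{BR}(v)$, the point $v$ is a vertex of $P_j$. Moreover, $v+d\in P_j$ whenever $\mathbf1\cdot d=0$, $\|d\|\le\rho$, and the slacks of $P_j$ that vanish at $v$ are nonnegative on $d$.

## 3 Algorithm

Fix $\varepsilon\in(0,1]$, $\delta\in(0,\rho/4]$ and a failure probability $\beta\in(0,1/2]$. We use the following parameters, which we have not optimized:
$$M=\frac{mn}{\varepsilon\rho\beta},\quad\tau=\varepsilon\rho^4,\quad\gamma=M^{-30},\quad\theta=\gamma^2,\quad\eta=\frac{\theta^2}{20},\quad\alpha=\delta\gamma^{10},\quad\mu=\delta\gamma^{20}.$$
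Note that $M\ge800$.

The algorithm runs in phases. A phase starts from a *state* $(b,o,a)$, which consists of:

- an agent action $b$;
- a *floor* $o\ge\gamma\mathbf1$ with $\|o\|\le2\rho^{10}$;
- an *anchor* $a\in\Delta$ with $a\ge o$ and $h_{b,j}\cdot a\ge\theta$ for all $j\neq b$.

Let $P^o=\{z\in P_b:z\ge o\}$. The *gap* of the state is $\max_{z\in P^o}c_b\cdot(z-a)$.

Each phase calls two subroutines. $\mathsf{FindVertex}$ (Section 3.1) walks from the anchor to the vicinity of a nearly optimal vertex of $P_b$. $\mathsf{InspectVertex}$ (Section 3.2) learns all polytopes meeting at that vertex, and then either outputs an LSE or selects a better polytope.

> **Algorithm 1: Local Stackelberg Equilibrium**
>
> 1. Draw $\xi$ uniformly from $[1,2]^m$. Set $a=\xi/\|\xi\|$ and $o=\gamma\mathbf1$. Query $a$, and let $b$ be the answer.
> 2. Run $\mathsf{FindVertex}(b,o,a)$, and run $\mathsf{InspectVertex}$ on its result.
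> 3. If a strategy is returned, output it. If a new state is returned, go to line 2 with that state.

**Theorem 3.1 (Main theorem).** Let Assumption 2.3 hold, and let $t_0\ge1$ be a known round such that $\mu_t\le\mu$ for all $t\ge t_0$. With probability at least $1-\beta$, Algorithm 1 outputs an $(\varepsilon,\delta)$-LSE within
$$\Big(t_0+\mathrm{poly}(m,n)\log\frac1\delta\Big)\cdot\beta^{-O(1)}\cdot\exp\left(O\left(\min\left\{\frac{\log(1/\rho)}{\varepsilon\rho},\ n\log\frac1{\varepsilon\rho}\right\}\right)\right)$$
rounds. All hidden constants are absolute.

For fictitious play, $t_0=1$. If $\mu_t$ decays polynomially, as ADY assume, then $t_0$ is polynomial in $M/\delta$. Between queries, the algorithm only solves linear systems and linear programs of size $\mathrm{poly}(m,n)$.

*Proof.* We use Lemma 3.2 and Propositions 3.3 and 3.4, stated below. There are four kinds of failure: a bad initial point, too many attempts in $\mathsf{FindVertex}$, a failed call to $\mathsf{FindConstraint}$, and an invalid answer. The deterministic bounds below hold up to the first failure. It therefore suffices to bound by $\beta/4$ the probability that the first failure is of any given kind.

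*Initial state.* Let $P_b$ be nonempty and $j\ne b$. By Lemma 2.4(d), $h_{b,j}\cdot\xi$ has density at most $1/\rho$. Hence $|h_{b,j}\cdot a|<\theta$ with probability at most $4m\theta/\rho$. Outside an event of probability $4mn^2\theta/\rho\le\beta/4$, the best response to $a$ wins by at least $\theta>\mu$. Line 1 then produces a state.

*Phases and attempts.* By Proposition 3.4, $\mathrm{OPT}_b$ rises by at least $\varepsilon\rho/10$ from each phase to the next. So the number of phases is at most
$$K=\min\{n,\lfloor1+10/(\varepsilon\rho)\rfloor\}.$$
Put $r=\lceil\log(4/\beta)/\log(1/\rho)\rceil$. If more than $2K+r$ attempts are made, at least $K+r$ of the first $2K+r$ are unsuccessful. By Proposition 3.3(i), this has probability at most
$$2^{2K+r}(\rho/4)^{K+r}\le\rho^r\le\beta/4.$$
Since $2K+r\le M$, there are at most $3nM\le M^2$ legs. By Lemma 3.2, some call to $\mathsf{FindConstraint}$ fails with probability at most $M^5\gamma\le\beta/4$. These calls and the push-backs have total cost $O(M^3\gamma)=O(1)$.

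*Cost.* Let $\Delta_1=1$. For $k\ge2$, let $\Delta_k$ be the increase of $\mathrm{OPT}_b$ on entering phase $k$. Then $\Delta_k\le1$ and $\sum_k\Delta_k\le2$. By Proposition 3.4, phase $k$ has gap $G_k\le4\Delta_k/\rho+\tau$; for $k=1$ this is trivial. Therefore
$$\log(3+4G_k/\tau)\le\log(16\rho^{-5})+\log(1+\Delta_k/\varepsilon).$$
The last terms sum to at most $\min\{2/\varepsilon,\ n\log(2/\varepsilon)\}$. By Propositions 3.3(iii) and 3.4, the total cost is
$$\Lambda=O\big((K+r)\log(1/\rho)\big)+\min\{2/\varepsilon,\ n\log(2/\varepsilon)\}=O\big(E+\log(1/\beta)\big),$$
with $E$ as in (2).

*Queries and rounds.* Each step was charged at least $\eta$, so there are at most $\Lambda/\eta$ steps. There are $O(M^3\log(1/\mu))$ other queries. In total, $Q\le\gamma^{-6}\log(1/\delta)$. An invalid answer thus occurs with probability at most $n\mu Q\le\beta/4$.

Lemma 2.2 gives at most $(t_0+2Q)e^\Lambda$ rounds. Since $\log(1/(\varepsilon\rho))=O(E)$, this is the stated bound. The output is an LSE by Proposition 3.4. ∎

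In the rest of this section and in Appendices C.1–C.3, all answers are taken to be $\mu$-valid.

### 3.1 Analysis of $\mathsf{FindVertex}$

Fix a state $(b,o,a)$ and write $c=c_b$. Normalize the constraints at the anchor:
$$g_j=\frac{h_{b,j}}{h_{b,j}\cdot a},\qquad\varphi(x)=\min_{j\ne b}g_j\cdot x.$$
Then $g_j\cdot a=1$ and $1\le\|g_j\|_\infty\le1/\theta$. Also, $g_j\cdot x\ge h_{b,j}\cdot x$ whenever the latter is nonnegative. Near the boundary of $P_b$, a constraint can be learned at negligible cost.

**Lemma 3.2 ($\mathsf{FindConstraint}$).** Let $x\in\Delta$ satisfy $x\ge o$ and $|\varphi(x)|\le3\eta/\theta$. There is a procedure that starts and ends at $x$, makes $O(m\log(1/\mu))$ queries, and has cost $O(m\gamma)$. Except with probability $M^3\gamma$, it returns a vector $\hat g$ with $\|\hat g-g_j\|_\infty\le\alpha$ for some $j$ such that $g_j\cdot x\le\theta/4$.

$\mathsf{FindVertex}$ moves a current point $x$, initially $a$, through a sequence of *stages*. Each stage starts with an empty list $L$ of learned constraints and is divided into *legs*. A leg proceeds as follows.

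1. Choose a target $z$ in $Z=\{z\in\Delta:\ z\ge o,\ \hat g\cdot z\ge2\theta/3\text{ for all }\hat g\in L\}$.
2. While the stage's stopping rule does not hold, take a *step* $x\leftarrow x+\eta(z-x)$ and query $x$. If the answer is not $b$, append $\mathsf{FindConstraint}(x)$ to $L$ and exit this loop.
3. *Push back*: set $x\leftarrow(1-\theta)x+\theta a$.

The stage ends with the first leg whose loop ends by the stopping rule. We charge $-\log(1-\eta)$ for each step. There are two kinds of stage.

- $\mathsf{Climb}(f,S,\omega)$, started at $x^0$. The target maximizes $f\cdot z$ over the points of $Z$ that agree with $x^0$ outside $S$. The stopping rule is $f\cdot(z-x)\le\omega$.
- $\mathsf{Sparsify}$. The target is a vertex of
$$\{z\in\Delta:\ z\ge o,\ c\cdot z=c\cdot x,\ \hat g\cdot z=\hat g\cdot x\text{ for all }\hat g\in L\}.$$
The stopping rule is $(1-\eta)^k\le\rho^{10}$, where $k$ counts all steps of the stage. The stage returns the union $S$ of the supports of $z-o$ over its targets $z$.

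> **Algorithm 2: $\mathsf{FindVertex}$.** Repeat the following *attempt* until it returns.
>
> 1. Run $\mathsf{Climb}(c,\mathcal A,\tau)$.
> 2. Run $\mathsf{Sparsify}$, obtaining $S$.
> 3. Draw $w$ uniformly from $[0,1]^S$, with $w_i=0$ outside $S$. Run $\mathsf{Climb}(c+\tau w,S,\tau\rho^{20})$, and let $L$ be its final list.
> 4. Consider the numbers $x_i$ for $i\in\mathcal A$ and $|\hat g\cdot x|/\|\hat g\|_\infty$ for $\hat g\in L$. If the $m-1$ smallest sum to at most $\rho^4$, return $x$ and the corresponding set $\mathcal T$ of constraints.

**Proposition 3.3 (Correctness and cost of $\mathsf{FindVertex}$).** As long as $\mathsf{FindConstraint}$ does not fail, the following hold.

**(i)** For each attempt there is an event in $w$, of conditional probability at least $1-\rho/4$, on which the attempt returns.

**(ii)** The returned $\mathcal T$ is the set of vanishing slacks of a vertex $v$ of $P_b$ with $c\cdot v\ge\mathrm{OPT}_b-\varepsilon\rho/500$. For each agent slack $j\in\mathcal T$, the vector $h_{b,j}/\|h_{b,j}\|_\infty$ is known within $2\alpha$ in $\ell_\infty$.

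**(iii)** Each attempt has at most $3n$ legs. If the state has gap $G$, the steps of the first attempt cost at most $\log(3+4G/\tau)+O(\log(1/\rho))$. The steps of each later attempt cost $O(\log(1/\rho))$.

The proofs are in Appendices C.1 and C.2.

### 3.2 Analysis of $\mathsf{InspectVertex}$

The slacks in $\mathcal T$ form a coordinate system around $v$. Making a single agent slack negative reveals the action behind it. Trading off two negative slacks reveals the boundary between their actions. This determines every polytope near $v$, and one linear program per polytope then tests for an improvement within distance $\rho/2$. Appendix C.3 specifies the procedure and proves the following.

**Proposition 3.4 (Correctness and cost of $\mathsf{InspectVertex}$).** Given the output of $\mathsf{FindVertex}$, the procedure makes $O(\rho^{-2}\log(1/\mu))$ queries and has cost $O(\log(1/\rho))$. It returns either an $(\varepsilon,\delta)$-LSE or a state $(j,o',a')$. In the second case it ends at $a'$, and
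$$\mathrm{OPT}_j\ge\mathrm{OPT}_b+\frac{\varepsilon\rho}{10},\qquad\operatorname{gap}(j,o',a')\le\frac4\rho(\mathrm{OPT}_j-\mathrm{OPT}_b)+\tau.$$

## 4 Lower bound

Neither term in the exponent of Theorem 3.1 can be improved by more than a logarithmic factor. In this section the agent uses fictitious play, starts with action $0$, and breaks ties by smallest index.

**Theorem 4.1 (Lower bound).** Let $\varepsilon\le1/50$ and $0<\delta\le\rho\le1/100$. Put
$$N=\min\Big\{n-1,\Big\lfloor\frac1{3456\,\varepsilon\rho}\Big\rfloor\Big\},\qquad s=\min\Big\{1,\frac1{36\varepsilon N}\Big\},\qquad\lambda=\frac s{48\rho},$$
and suppose $N\ge5$. Then $\lambda\ge2$, and there is a distribution over $\rho$-nondegenerate games with $N+1$ agent actions and $O(N^2)$ principal actions that has the following property. Any randomized principal who plays at most $\lambda^{(N-5)/2}/(3N)$ rounds outputs an $(\varepsilon,\delta)$-LSE with probability at most $1/3$.

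Once $\min\{n,1/(\varepsilon\rho)\}$ exceeds an absolute constant, this bound is $\exp(\Omega(\min\{n,1/(\varepsilon\rho)\}))$. If in addition $\varepsilon\ge\rho$ and $n\le1/(\varepsilon\sqrt\rho)$, then $N=\Omega(n)$ and $\lambda=\rho^{-\Omega(1)}$. In that regime the upper and lower exponents are both $\Theta(n\log(1/\rho))$.

The proof, in Appendix C.4, compresses a hidden path into a corner of the simplex of diameter $O(s)$. Each link then uses only $O(\varepsilon s)$ of the utility range, although traversing it is as slow as before. The next proposition, proved in Appendix C.5, shows that the radius cannot be much larger than $\rho$.

**Proposition 4.2 (Larger radii).** Let $\rho\le1/100$, $\varepsilon<1/8$ and $8\rho\le\delta\le2$. There is a distribution over $\rho$-nondegenerate $m\times2$ games on which any principal who plays at most $\rho\,2^{(m-19)/12}$ rounds outputs an $(\varepsilon,\delta)$-LSE with probability at most $1/2$, provided $m\ge19$. For fixed $\rho$, these games have $1/R_{\min}=O(m)$ and $\log(1/\underline\sigma)=O(m\log m)$.

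For fixed $\varepsilon,\delta,\rho$, expression (1) is polynomial in $m$ on these games. So (1) cannot hold for unrestricted $\delta$.

## 5 Smoothed analysis

**Theorem 5.1.** Let $U_1$ be arbitrary. Let the entries of $U_2$ be independent, with densities on $[0,1]$ bounded by $\psi$. With probability at least $1-\beta$, Assumption 2.3 holds with
$$\rho=\frac{\beta}{100\,\psi\,m^3n\binom{m+n}m}.$$
For this $\rho$ and every $\delta\le\rho/4$, Algorithm 1 therefore finds an $(\varepsilon,\delta)$-LSE against fictitious play, with probability at least $1-2\beta$, in
$$\log\frac1\delta\cdot\exp\Big(O\Big(n\min\{m,n\}\log(m+n)+n\log\frac\psi{\varepsilon\beta}\Big)\Big)$$
rounds.

The proof, in Appendix C.6, uses only the density bound and the event that the entries lie in $[0,1]$. It thus covers Gaussian perturbations after a fixed affine rescaling that puts all entries in $[0,1]$ with high probability.

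## Appendix A. More details on the assumption

ADY assume that, for each $b$, every $m\times m$ matrix whose rows are chosen from the $h_{b,j}$, the unit vectors and $\mathbf1$ has smallest singular value at least $\underline\sigma$.

Let $v$ be a vertex of $P_b$. Form such a matrix $A$ from $m-1$ slacks that vanish at $v$ and any one further slack. The further slack equals $\|Av\|_2\ge\underline\sigma/\sqrt m$. Hence Assumption 2.3 holds with $\rho=\min\{\underline\sigma/\sqrt m,1/100\}$.

ADY also assume that each polytope contains a point $x\ge R_{\min}\mathbf1$. We need no separate assumption of this kind, since Lemma 2.4(d) gives $R_{\min}\ge\rho/(2m)$ for the nonempty polytopes.

*Proof of Lemma 2.4.* (a) The sum is linear, and it is at least $\rho$ at every vertex.

(b) Write $x$ as a convex combination of vertices. The vertices at which some slack of $\mathcal T$ is positive have total weight at most $\zeta/\rho<1$. So $\mathcal T$ vanishes at some vertex $v$. A vertex with $k$ vanishing agent slacks has $k+1$ positive coordinates, each at least $\rho$, and hence $k+1\le1/\rho$. If $|\mathcal T|=m-1$, then $v$ is unique and has weight at least $1-\zeta/\rho$, which gives the distance bound.

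(c) The slacks in $\mathcal T$ together with $\mathbf1$ form a basis, so $d_k$ exists. The edge that leaves the vertex $v$ in direction $d_k$ ends at a vertex $v+td_k$ where slack $k$ equals $t>0$. Thus $t\ge\rho$ and $t\|d_k\|\le2$.

(d) Consider the linear program in $(z_S,t)$ that maximizes $t$ subject to $z_i=x_i^0$ outside $S$, $\mathbf1\cdot z=1$, and all the listed quantities being at least $t$. It is feasible with $t=0$, its value is bounded, and its feasible region contains no line. At an optimal vertex, at least $|S|$ inequalities are tight. Together with the coordinates outside $S$, they give $m$ slacks whose sum is at most $mt+\rho/2$. By (a), $t\ge\rho/(2m)$. Taking $S=\mathcal A$ and $o=0$ shows that every agent slack is positive at some vertex, where it is at least $\rho$.

(e) Actions outside $\mathsf{BR}(v)$ lose to $b$ by at least $\rho$ at $v$, which gives the first claim. For $j\in\mathsf{BR}(v)$, the slacks of $P_j$ and of $P_b$ that vanish at $v$ span the same space, so $v$ is a vertex of $P_j$. Its other slacks are at least $\rho$, which gives the last claim. ∎

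## Appendix B. Querying through Average Strategies

*Proof of Lemma 2.2.* Play the first query for $t_0+1$ rounds, and use the last response as its answer.

Now suppose the average after $t$ rounds is $x$, and the next query is $x'$. Let $t'=\lfloor te^{D(x,x')}\rfloor+1$. Then $t'x'\ge tx$, so $(t'x'-tx)/(t'-t)\in\Delta$. Playing this strategy for $t'-t$ rounds makes the average $x'$. Play $x'$ once more, and use that round's response as the answer. The mean-based property bounds its probability of being invalid by $n\mu$.

The round count has grown from $t$ to at most $te^{D(x,x')}+2$. The bound follows by induction. ∎

## Appendix C. Full proofs of results

### C.1 Proof of Lemma 3.2

*Evaluating $\varphi$.* Let $y\ge x$ satisfy $\|y-x\|\le2\eta$. Then $|\varphi(y)|\le5\eta/\theta=\theta/4$. By homogeneity, the same bound holds at $q=y/\|y\|$. For $|t|\le\theta$, put $q_t=q+t(a-q)$. This is a strategy with all coordinates at least $\gamma/2$, and
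$$\varphi(q_t)=(1-t)\varphi(q)+t.$$
The right side is negative at $t=-\theta$ and positive at $t=\theta$.

The answer $b$ at $q_t$ implies $\varphi(q_t)\ge-\mu/\theta$. Any other answer implies $\varphi(q_t)\le\mu/\theta$. Bisection down to an interval of length at most $\mu$ therefore finds $t$ with $|\varphi(q_t)|\le3\mu/\theta$. Then $-t\|y\|/(1-t)$ estimates $\varphi(y)$ within $12\mu/\theta$. The queries, including the moves from and back to $x$, travel $\ell_1$ distance $O(\theta)$. Their cost is $O(\theta/\gamma)=O(\gamma)$.

*Finite differences.* Draw $y$ uniformly from $x+[0,\eta/m]^m$. Estimate $\varphi$ at $y$ and at each $y+\gamma^5e_i$, and let $\hat g$ be the vector of difference quotients.

On any line, $\varphi$ is concave and piecewise linear with fewer than $n$ breakpoints. So the probability that one of the $m$ closed segments $[y,y+\gamma^5e_i]$ contains a breakpoint of its line is at most $m^2n\gamma^5/\eta\le M^3\gamma$.

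Suppose none does, and let $j$ attain the minimum in $\varphi(y)$. On each of these lines, $g_j$ touches $\varphi$ from above at an interior point of an interval on which $\varphi$ is affine. It therefore equals $\varphi$ on the whole segment. Hence
$$\|\hat g-g_j\|_\infty\le\frac{24\mu}{\theta\gamma^5}\le\alpha,\qquad g_j\cdot x\le\varphi(y)+\frac\eta\theta\le\frac{5\eta}\theta=\frac\theta4.\qquad∎$$

### C.2 Proof of Proposition 3.3

We first analyze the legs and the two kinds of stage.

**Lemma C.1 (Legs).** At the start and end of every leg, $x\ge o$ and $\varphi(x)\ge3\theta/4$; in particular, $x\in P^o\cap Z$. Every call to $\mathsf{FindConstraint}$ meets the hypothesis of Lemma 3.2. The entries of $L$ approximate $g_j$ for distinct indices $j$, so a stage has at most $n$ legs.

*Proof.* We use induction, starting from $x=a$, where $\varphi=1$. All targets and the anchor lie above the floor, so $x$ does too.

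Before any step, $\varphi(x)\ge-\mu/\theta$, because either the leg has just begun or the last answer was $b$. A step has length at most $2\eta$. So after a step whose answer is not $b$, we have $|\varphi(x)|\le3\eta/\theta$. In all cases $\varphi(x)\ge-\theta/4$ before the push-back, and $\varphi(x)\ge3\theta/4$ after it.

If $g_j$ is already listed at the start of a leg, then $g_j\cdot x\ge2\theta/3-\alpha>\theta/4$ throughout the leg. A newly returned constraint has $g_j\cdot x\le\theta/4$, so its index is new. ∎

The lemma also shows that targets always exist. The starting point of the stage is feasible for $\mathsf{Climb}$, and the current point is feasible for $\mathsf{Sparsify}$.

**Lemma C.2 ($\mathsf{Climb}$).** Suppose $\mathsf{Climb}(f,S,\omega)$ moves $x^0$ to $x^1$, where $f\in[0,2]^m$, $\omega\ge\tau\rho^{20}$ and $x^0(\mathcal A\setminus S)\le\rho/4$. Let
$$X=\{z\in\Delta:\ z\ge o,\ z_i=x_i^0\text{ for }i\notin S\},\qquad R=X\cap P_b.$$
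Let $R_L\supseteq R$ be the part of $X$ that satisfies the true constraints represented in the final list.

**(i)** There is $x'\in R$ with $\|x'-x^1\|\le\gamma$ such that both $f\cdot x^1$ and $f\cdot x'$ are at least $\max_{z\in R_L}f\cdot z-2\omega$.

**(ii)** The steps cost at most $\log(3+4\Gamma/\omega)$, where $\Gamma=f\cdot(x^1-x^0)$.

*Proof.* (i) Lemma 2.4(d) gives $a^*\in R$ with all agent slacks at least $\rho/(2m)$. Mixing any point of $R_L$ with weight $2m\theta/\rho$ on $a^*$ makes each listed agent slack at least $\theta$, and so gives a point of $Z\cap X$. By the stopping rule and the last push-back,
$$f\cdot x^1\ge\max_{z\in R_L}f\cdot z-4m\theta/\rho-\omega-2\theta.$$

There are at most $n$ push-backs, so $x^1=(1-\lambda)y+\lambda a$ with $y\in X$ and $\lambda\le n\theta$. The agent slacks of $y$ are at least $-2n\theta$. Mixing $y$ with weight $4mn\theta/\rho$ on $a^*$ gives $x'\in R$ with
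$$\|x'-x^1\|\le2n\theta+8mn\theta/\rho\le\gamma.$$
Since $4m\theta/\rho+2\theta+2\gamma\le\omega$, part (i) follows.

(ii) Let $H_1,\dots,H_k>\omega$ be the values of $f\cdot(z-x)$ just before the $k$ steps. A step multiplies this quantity by $1-\eta$. A change of target cannot raise it, since $Z$ only shrinks. The push-backs raise it by at most $2n\theta\le\omega/2$ in total. Hence $\omega<H_k\le(1-\eta)^{k-l}H_l+\omega/2$, and so
$$H_l\ge\frac\omega2(1-\eta)^{-(k-l)}.$$
Step $l$ raises $f\cdot x$ by $\eta H_l$, and the push-backs lower it by at most $\omega/2$. Therefore
$$\Gamma+\frac\omega2\ge\sum_l\eta H_l\ge\frac\omega4\big((1-\eta)^{-k}-1\big).$$
Rearranging gives (ii). ∎

**Lemma C.3 ($\mathsf{Sparsify}$).** The stage ends with $|S|\le2\rho^{-2}$ and $x(\mathcal A\setminus S)\le4\rho^{10}$. It lowers $c\cdot x$ by at most $\tau$, and its steps cost at most $10\log(1/\rho)+1$.

*Proof.* When $\hat g$ joins $L$, we have $|\hat g\cdot x|\le\theta/4+\alpha$. Later steps leave $\hat g\cdot x$ unchanged, and each push-back raises it by at most $2\theta$. At the end of the stage, the listed agent slacks therefore sum to at most $3n^2\theta<\rho$. Lemma 2.4(b) gives $|L|\le1/\rho-1$.

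There are at most $|L|+1$ targets. Each is a vertex of a polytope defined by $z\ge o$ and at most $|L|+2$ equations, so $z-o$ has at most $|L|+2$ nonzero entries. This bounds $|S|$.

Each step multiplies the mass of $x-o$ outside $S$ by $1-\eta$, and each push-back adds at most $\theta$ to it. So
$$x(\mathcal A\setminus S)\le\|o\|+\rho^{10}+n\theta\le4\rho^{10}.$$
Only push-backs change $c\cdot x$, by at most $n\theta\le\tau$ in total. The cost bound follows from the stopping rule. ∎

**Lemma C.4 (Isolation).** Let $R\subseteq\Delta$ be a polytope whose points agree outside $S$. Let $f=c+\tau w$, with $w$ uniform in $[0,1]^S$. Let $W$ be the set of points of $R$ whose $f$-value is within $2\omega$ of the maximum. Then the expected $\ell_1$ diameter of $W$ is at most $4|S|\sqrt{\omega/\tau}$.

*Proof.* Let $\Psi(f)=\max_{z\in R}f\cdot z$. Fix $i\in S$ and $t>0$. Every $z\in W$ satisfies $\Psi(f\pm te_i)\ge\Psi(f)-2\omega\pm tz_i$. So the width of $W$ in coordinate $i$ is at most
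$$\frac{\Psi(f+te_i)-\Psi(f)}t-\frac{\Psi(f)-\Psi(f-te_i)}t+\frac{4\omega}t.$$
Condition on the other coordinates of $f$. The two quotients are $\chi(f_i)$ and $\chi(f_i-t)$ for one function $\chi$ with values in $[0,1]$. Since $f_i$ is uniform on an interval of length $\tau$, their expected difference is at most $t/\tau$. Take $t=2\sqrt{\omega\tau}$ and sum over $i\in S$. ∎

*Proof of Proposition 3.3.* Let $\mathrm{OPT}^o=\max_{z\in P^o}c\cdot z$. By Lemmas C.2 and C.3, $c\cdot x$ is at least $\mathrm{OPT}^o-2\tau$ after line 1 and at least $\mathrm{OPT}^o-3\tau$ after line 2. Line 3 lowers $(c+\tau w)\cdot x$ by at most $2\tau\rho^{20}$. So every attempt ends with
$$c\cdot x\ge\mathrm{OPT}^o-5\tau.\tag{3}$$

*Part (iii).* Apply Lemma C.2(ii). In line 1, $\Gamma\le G$ in the first attempt and $\Gamma\le5\tau$ in later attempts. In line 3, $\Gamma\le4\tau$, so the cost is at most $\log(3+16\rho^{-20})$. Lemma C.3 covers line 2, and Lemma C.1 bounds the number of legs.

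*Part (i).* Consider line 3, with $f=c+\tau w$ and $\omega=\tau\rho^{20}$. The polytope $R$ is fixed before $w$ is drawn. By Lemma C.4, $W$ has expected diameter at most $8\rho^8$. With probability at least $1-8\rho^2\ge1-\rho/4$, its diameter is at most $\rho^6$. Assume this event.

Let $y$ be an $f$-optimal vertex of $R$. The point $x'$ of Lemma C.2 lies in $W$, so the final point $x$ satisfies $\|x-y\|\le2\rho^6$.

Choose $|S|-1$ agent constraints or floor constraints in $S$ that are tight at $y$, and add the coordinates outside $S$. This gives a set $\mathcal T'$ of $m-1$ slacks whose sum at $y$ is at most $6\rho^{10}$. By Lemma 2.4(a), every other slack is at least $\rho-6\rho^{10}$ at $y$. By Lemma 2.4(b), $\mathcal T'$ is the vanishing set of a vertex of $P_b$.

We claim that every agent slack $j\in\mathcal T'$ is represented in $L$. Suppose $j$ is not, and put $d=(\rho/2)d_j/\|d_j\|$, with $d_j$ from Lemma 2.4(c). Moving from $y$ by $\pm d$ fixes the rest of $\mathcal T'$ and keeps all slacks outside $\mathcal T'$ above $\|o\|$. So $y+d\in R$ and $y-d\in R_L$. Lemma C.2(i) gives
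$$f\cdot(y-d)\le f\cdot x'+2\omega\le f\cdot y+2\omega.$$
Thus $y+d\in W$. This contradicts the diameter bound, and the claim follows.

The test in line 4 therefore sees all of $\mathcal T'$. The coordinates in $\mathcal T'$ contribute at most $6\rho^{10}+2\rho^6$. Normalizing $\hat g$ in $\ell_\infty$ approximates the normalized $g_j$ within $2\alpha$, because $\|g_j\|_\infty\ge1$. So each of the at most $1/\rho$ agent slacks in $\mathcal T'$ contributes at most $2\rho^6+2\alpha$. The total is below $\rho^4$, and the attempt returns.

*Part (ii).* The accuracy claim was just shown. Whenever the test passes, the true slacks in $\mathcal T$ sum to at most $\rho^4+2n\alpha\le2\rho^4$ at $x$. By Lemma 2.4(b), they vanish at a vertex $v$ with $\|x-v\|\le4\rho^3$.

Let $z^*$ maximize $c$ over $P_b$, and consider $x+(\rho/4)(z^*-v)$. Its slacks in $\mathcal T$ are at least those of $x$. Its other slacks are at least $\rho-4\rho^3-\rho/2\ge\|o\|$. So it lies in $P^o$, and (3) gives
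$$\frac\rho4(\mathrm{OPT}_b-c\cdot v)\le5\tau.$$
Hence $\mathrm{OPT}_b-c\cdot v\le20\varepsilon\rho^3\le\varepsilon\rho/500$. ∎

### C.3 Proof of Proposition 3.4

Let $x$, $\mathcal T$ and $v$ be as in Proposition 3.3. Split $\mathcal T$ into a set $I$ of coordinates and a set $J$ of agent slacks. Then $\mathsf{BR}(v)=\{b\}\cup J$ and $|J|\le1/\rho$. For $j\in J$, write
$$\ell_j=\|h_{b,j}\|_\infty\in[\rho,1],\qquad\bar h_j=h_{b,j}/\ell_j.$$
The principal has estimates of the $\bar h_j$. She does not yet know the $\ell_j$, or which action belongs to which estimate. Define the new floor $o'=\rho^{10}x+\gamma\mathbf1$, which satisfies $\|o'\|\le2\rho^{10}$.

**Step 1: local coordinates.** Let $A$ be the $m\times m$ matrix with rows $\mathbf1$, $e_i$ for $i\in I$, and $\bar h_j$ for $j\in J$. Let $\hat A$ be its estimate. The columns of $A^{-1}$ are $v$, the $d_i$ and the $\ell_jd_j$. In the $\ell_1$ operator norm,
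$$\|A^{-1}\|\le2/\rho,\qquad\|\hat A-A\|\le2\alpha/\rho,\qquad\|\hat A^{-1}\|\le4/\rho.$$
So if $p\in\Delta$, then $\hat A^{-1}Ap$ is within $8\alpha/\rho^2\le\alpha':=\delta\gamma^9$ of $p$. It has the same sum and the same $I$-coordinates as $p$. In particular, $\hat v=\hat A^{-1}(1,0,0)$ is within $\alpha'$ of $v$.

For $y\in[-\gamma,\gamma]^J$, define
$$p(y)=A^{-1}(1,o'_I,y),\qquad\hat p(y)=\hat A^{-1}(1,o'_I,y).$$
Both are within $\rho^8$ of $v$. Thus both are strategies above $o'$ whose coordinates outside $I$ are at least $\rho/2$. At $p(y)$, action $j\in J$ beats $b$ by $-\ell_jy_j$, and actions outside $\mathsf{BR}(v)$ lose to $b$ by at least $\rho/2$.

**Step 2: labels.** For each $j\in J$, query $a_j=\hat p(-\gamma e_j)$. At this point $j$ beats every other action by at least $\rho\gamma-\alpha'\ge\theta$. So the answer identifies $j$, and $(j,o',a_j)$ is a state.

**Step 3: relative scales.** For distinct $j,k\in J$ and $t\in[0,1]$, put $y=-\gamma(te_j+(1-t)e_k)$. At $p(y)$, the better of $j$ and $k$ beats every third action by at least $\gamma\rho/2$. The advantage of $j$ over $k$ is
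$$\gamma(\ell_j+\ell_k)(t-t^*),\qquad\text{where }t^*=\frac{\ell_k}{\ell_j+\ell_k}.$$
Querying $\hat p(y)$ thus reveals the sign of $t-t^*$ whenever $|t-t^*|>\alpha'/(\gamma\rho)$. Bisection finds $t^*$ within $2\alpha'/(\gamma\rho)$. Since $1-t^*\ge\rho/2$, this gives $\ell_k/\ell_j=t^*/(1-t^*)$ within $\gamma^7$. Now
$$h_{j,b}/\ell_j=-\bar h_j,\qquad h_{j,k}/\ell_j=(\ell_k/\ell_j)\bar h_k-\bar h_j.$$
So the principal knows $h_{j,k}/\ell_j$ within $\gamma$ in $\ell_\infty$, for all $j\in J$ and $k\in\mathsf{BR}(v)$.

There are no further queries. The move from $x$ to the first query costs at most $10\log(1/\rho)$, since that query lies above $o'$. The later moves, including a final move to an anchor $a_j$, have total length $O(\gamma/\rho^3)$. They change only coordinates that are at least $\rho/2$, so they cost $O(1)$.

**Step 4: testing for an improvement.** For $j\in\mathsf{BR}(v)$, let
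$$V_j=\max\{c_j\cdot z:\ z\in P_j,\ \|z-v\|\le\rho/2\}.$$
For $j\in J$, the principal computes the maximum $\hat V_j$ of $c_j\cdot z$ over those $z\in\Delta$ with $\|z-\hat v\|\le\rho/2+\gamma$ on which each estimate of $h_{j,k}/\ell_j$ is at least $-\gamma$. This is a relaxation, so $\hat V_j\ge V_j$.

Conversely, a feasible $z$ has $\|z-v\|\le\rho/2+2\gamma$, and all agent slacks of $P_j$ are at least $-2\gamma$ at $z$. Mix $z$ with weight $4m\gamma/\rho$ on the point of $P_j$ given by Lemma 2.4(d). Then contract toward $v$ until the distance is at most $\rho/2$. The result is feasible for $V_j$ and is within $17m\gamma/\rho\le\tau$ of $z$. Hence
$$V_j\le\hat V_j\le V_j+\tau.$$
She also computes $\hat F=\max_{j\in\mathsf{BR}(v)}c_j\cdot\hat v$, which is within $\alpha'$ of $F(v)$.

**Case 1: some $j\in J$ has $\hat V_j>\hat F+\varepsilon\rho/8$.** Return the state $(j,o',a_j)$. By Proposition 3.3(ii),
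$$\mathrm{OPT}_j\ge V_j\ge F(v)+\varepsilon\rho/9\ge\mathrm{OPT}_b+\varepsilon\rho/10.$$
To bound the new gap, let $z'$ attain $V_j$. Lemma 2.4(e) gives $2z'-v\in P_j$. So $\mathrm{OPT}_j\ge2V_j-c_j\cdot v$, and
$$\mathrm{OPT}_j-c_j\cdot v\le2(\mathrm{OPT}_j-V_j)\le2(\mathrm{OPT}_j-\mathrm{OPT}_b).$$
Take any $z\in P_j$ with $z\ge o'$. Every slack of $P_j$ that vanishes at $v$ is nonnegative on $z-p(0)$. By Lemma 2.4(e), $v+(\rho/2)(z-p(0))\in P_j$. Therefore
$$c_j\cdot(z-p(0))\le\frac2\rho(\mathrm{OPT}_j-c_j\cdot v)\le\frac4\rho(\mathrm{OPT}_j-\mathrm{OPT}_b).$$
The gap bound follows because $\|a_j-p(0)\|\le2\gamma/\rho+\alpha'\le\tau$.

**Case 2: there is no such $j$.** Then $V_j\le F(v)+\varepsilon\rho/6$ for all $j\in J$. By Proposition 3.3(ii), the same holds for $j=b$.

Let $z\in\Delta$ satisfy $0<r=\|z-v\|\le\rho/2$, and let $j\in\mathsf{BR}(z)$. By Lemma 2.4(e), $j\in\mathsf{BR}(v)$ and $v+\frac\rho{2r}(z-v)\in P_j$. By linearity, $c_j\cdot z\le(1-2r/\rho)F(v)+(2r/\rho)V_j$. Thus
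$$F(z)\le F(v)+\frac\varepsilon3\|z-v\|\qquad\text{whenever }\|z-v\|\le\rho/2.\tag{4}$$

Let $j^*$ attain $\hat F$. Return $\hat x=\hat A^{-1}(1,0,y)$, where $y=-\delta\gamma e_{j^*}$ if $j^*\in J$, and $y=\delta\gamma\mathbf1$ if $j^*=b$. Then $\hat x\in\Delta$ and
$$\|\hat x-v\|\le2\delta\gamma/\rho^2+\alpha'\le\varepsilon\delta/8.$$
At $\hat x$, action $j^*$ wins by at least $\rho\delta\gamma-\alpha'>0$. Hence
$$F(\hat x)\ge F(v)-2\alpha'-\varepsilon\delta/8\ge F(v)-\varepsilon\delta/4.$$
Every $z$ within $\delta$ of $\hat x$ is within $2\delta\le\rho/2$ of $v$. By (4),
$$F(z)\le F(v)+2\varepsilon\delta/3\le F(\hat x)+\varepsilon\delta.\qquad∎$$

### C.4 Proof of Theorem 4.1

The definitions give $s\ge96\rho$, $s\ge1/N$ and $36\varepsilon sN\le1$. Put $\kappa=6\rho/s\le1/16$, so that $\lambda=1/(8\kappa)\ge2$.

**The games.** The principal has an action $0$ and disjoint blocks of actions $B_1,\dots,B_{N+1}$. The block $B_1=\{v_1\}$ is a singleton, and every other block has size $4N$. For $j\ge2$, draw $v_j\in B_j$ uniformly and independently.

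The agent has actions $0,\dots,N$, with $U_2(x,j)=(1+q_j(x))/2$. Here $q_0=0$, and for $j\ge1$,
$$q_j(x)=\kappa\big(2x_{v_j}+x_{v_{j+1}}-sx_0\big)-\sum_{i\notin\{0,v_j,v_{j+1}\}}x_i.$$
The principal's utilities do not depend on the random draws:
$$U_1(x,0)=4\varepsilon x_{v_1},\qquad U_1(x,j)=\tfrac12+18\varepsilon sj-4\varepsilon\big(1-x_0+4x(B_j)\big)\quad(j\ge1).$$
All utilities lie in $[0,1]$. Moreover, $U_1(\cdot,0)\le0.08$, and $U_1(\cdot,j)\ge0.1+18\varepsilon s$ for $j\ge1$.

**The games are $\rho$-nondegenerate.** Multiplying $x_0$ by $s$ and dividing the resulting vector by its sum, which lies in $[s,1]$, maps each $P_b$ projectively onto the corresponding polytope of the game with $s=1$ and the same $\kappa$. Each original slack is at least $s$ times the corresponding new one. So it suffices to prove $(\kappa/6)$-nondegeneracy when $s=1$.

For $j,k\ge1$ with $|j-k|\ge2$, every coefficient of $q_j+q_k$ is at most $-2\kappa$. Thus
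$$q_j(x)\ge0\ \Longrightarrow\ q_k(x)\le-2\kappa.\tag{5}$$
Let $x$ be a vertex, with support $S$ and best-response set $B$. Then $|S|\le|B|$. By (5), the nonzero actions in $B$ number at most two and are consecutive. We check that $|S|=|B|$, and that all positive coordinates and all positive values of $\max_jq_j(x)-q_k(x)$ are at least $\kappa/3$. There are three cases.

- *$|S|=1$.* At a pure strategy, the largest $q_j$ is unique and wins by at least $\kappa$.
- *$B\supseteq\{j,j+1\}$ with $j\ge1$.* The function $q_j+q_{j+1}$ has coefficient $3\kappa$ at $v_{j+1}$ and at most $-2\kappa$ elsewhere, so $x_{v_{j+1}}\ge2/5$. Next,
$$q_j-q_{j+1}=(1+2\kappa)x_{v_j}-\kappa x_{v_{j+1}}-(1+\kappa)x_{v_{j+2}}\tag{6}$$
vanishes, so $x_{v_j}\ge\kappa/3$. If $|S|=2$, then $q_j\ge2\kappa/5$ and $B=\{j,j+1\}$. If $|S|=3$, then $0\in B$, and $q_j=0$ forces the third coordinate to be at least $2\kappa/5$. The remaining actions are covered by (5).
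- *$B=\{0,j\}$ and $|S|=2$.* Then $S=\{p,i\}$, with $p\in\{v_j,v_{j+1}\}$ and $q_j(e_i)<0$. From $q_j=0$ we get $x_i/x_p\in[\kappa,2]$, so $x_p\ge1/3$ and $x_i\ge\kappa/3$. Let $k\notin B$. If $q_k(e_p)=-1$, then $q_k(x)\le-(1-4\kappa)x_p\le-1/4$. Otherwise $q_k(e_p)>0$, and $q_k(x)<0$ forces $q_k(e_i)<0$. In that case $q_k(e_i)=q_j(e_i)$, so $|q_k(x)|=\kappa x_p\ge\kappa/3$.

**Every LSE lies in $P_N$.** Return to general $s$, and note that $\delta\le s$. Suppose $x\in P_j$ and $F(x)=U_1(x,j)$ with $j<N$. We show that $x$ is not an LSE.

First let $j=0$. If $\|x-e_{v_1}\|\ge\delta$, moving distance $\delta$ toward $e_{v_1}$ raises $U_1(\cdot,0)$ by $2\varepsilon\delta$, and $F\ge U_1(\cdot,0)$ everywhere. Otherwise the point $e_{v_1}\in P_1$ is within $\delta$ of $x$ and is better by more than $\varepsilon\delta$.

Now let $1\le j<N$. Let $z$ be the strategy supported on $\{0,v_j,v_{j+1}\}$ with
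$$(sz_0,\ z_{v_j},\ z_{v_{j+1}})\ \propto\ (1+4\kappa,\ \kappa,\ 1+2\kappa).$$
Then $q_j(z)=q_{j+1}(z)=0$, so $z\in P_j\cap P_{j+1}$ by the rescaled form of (5). Since $z_{v_{j+1}}\le s$,
$$U_1(z,j+1)-U_1(z,j)\ge18\varepsilon s-16\varepsilon s>\varepsilon\delta.\tag{7}$$
Put $A=x_{v_j}-z_{v_j}$ and $C=x_{v_{j+1}}-z_{v_{j+1}}$. Let $r$ be the mass of $x$ outside the support of $z$. The inequalities $q_j(x)\ge0$ and $q_j(x)\ge q_{j+1}(x)$, the latter through (6), give
$$(2+s)A+(1+s)C\ge0,\qquad(1+2\kappa)A\ge\kappa C.$$
Together these force $A\ge0$ and $C\ge-2A$. Hence $\|x-z\|\le2(A+|C|+r)\le2(5A+C+r)$, and
$$U_1(z,j)-U_1(x,j)\ge4\varepsilon(5A+C+r)\ge2\varepsilon\|x-z\|.$$
If $\|x-z\|\ge\delta$, moving distance $\delta$ toward $z$ stays in $P_j$ and gains at least $2\varepsilon\delta$. Otherwise $z$ itself gains more than $\varepsilon\delta$, by (7).

**Reduction to probes.** Write $w=1-x_0$. Call $x$ *focused* if $w\ge s/3$ and the two largest coordinates other than $x_0$ sum to at least $(1-2\kappa)w$. A coordinate $i\ne0$ of a focused $x$ is *heavy* if $x_i\ge w/3$. A focused point has at most two heavy coordinates. If $q_j(x)\ge0$ for some $j\ge1$, then $x$ is focused, and $v_j$ or $v_{j+1}$ is heavy.

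A *probe* of a coordinate reveals whether it is on the path $v_1,\dots,v_{N+1}$ and, if it is, reveals its neighbors on the path. The agent's responses can be computed by probing the heavy coordinates of each focused average $\bar x^{(t)}$. At the end we also probe the heavy coordinates of the output, if it is focused. An output in $P_N$ then entails a probe of $v_N$ or $v_{N+1}$.

**Few rounds give few probes.** Suppose the principal plays $T\le\lambda^{(N-5)/2}/(3N)$ rounds. The quantity $W_t=t(1-\bar x_0^{(t)})$ is nondecreasing, and it lies in $[s/3,T]$ at focused times. Since $s\ge1/N$, the focused times split into at most $1+(N-5)/2$ groups, within each of which $W_t$ varies by a factor of at most $\lambda$.

Let $t'$ be the last time of a group. A coordinate that is heavy at some time of the group has, at time $t'$, cumulative mass at least $W_{t'}/(3\lambda)>2\kappa W_{t'}$. It is therefore one of the two largest coordinates other than $0$ at time $t'$. So each group contributes at most two probes. Including the output, at most $N-1$ distinct coordinates are probed.

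Call a probe *lucky* if it hits a path vertex that has not yet been revealed. Without a lucky probe, the revealed vertices form a prefix of the path that starts as $\{v_1\}$ and grows by at most one vertex per probe. Probing $v_N$ or $v_{N+1}$ would then take at least $N$ probes. So success requires a lucky probe.

Before the first lucky probe, each unrevealed $v_j$ is uniform over the at least $3N$ unprobed elements of its block. The probability of a lucky probe is therefore at most $(N-1)/(3N)\le1/3$. ∎

### C.5 Proof of Proposition 4.2

The principal's actions are $0,\dots,m-1$. Draw $v$ uniformly from $\{1,\dots,m-1\}$. Set $h_0=-2\rho$, $h_v=1$, and $h_i=-\frac12-\frac i{2m}$ for all other $i$. Let
$$U_2(x,1)=\frac{1+h\cdot x}2,\quad U_2(x,0)=\frac{1-h\cdot x}2,\quad U_1(x,1)=1,\quad U_1(x,0)=\frac{x_0}2.$$

*Parameters.* The vertices are the pure strategies, where $|h\cdot x|\ge2\rho$, and the zeros of $h$ on the edges at $e_v$, where both positive coordinates are at least $\rho$. So the game is $\rho$-nondegenerate, and $R_{\min}\ge\rho/(2m)$.

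Each matrix in the singular value assumption of ADY has spectral norm at most $m$ and determinant of the form $\pm1$, $\pm h_i$ or $\pm(h_i-h_k)$ with $i\ne k$. We may therefore take $\underline\sigma=\min\{2\rho,1/(2m)\}\,m^{1-m}$.

*Every LSE lies in $P_1$.* Let $x\notin P_1$. If $\|x-e_0\|\ge\delta/2$, moving distance $\delta/2$ toward $e_0$ gains at least $\delta/8>\varepsilon\delta$. Otherwise, consider the zero of $h$ on the edge from $e_0$ to $e_v$. It is within $4\rho\le\delta/2$ of $e_0$, and hence within $\delta$ of $x$. It gains at least $1/2>\varepsilon\delta$.

*Counting.* Say that $x$ *tests* $i\ne0$ if $1-x_0\ge\rho$ and $x_i\ge(1-x_0)/3$. Every point of $P_1$ tests $v$.

Fix the principal's random bits, and run her for $T$ rounds against the constant response $0$. Split the times at which the average tests a coordinate into groups within which $W_t=t(1-\bar x_0^{(t)})$ varies by a factor of at most $2$. Since $\rho\le W_t\le T$ at these times, at most $1+(m-19)/12$ groups are needed. A coordinate tested in a group has cumulative mass at least $W_{t'}/6$ at the group's last time $t'$, so each group tests at most six coordinates. The output tests at most three more.

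In all, at most $9+(m-19)/2=(m-1)/2$ coordinates are tested, and this set does not depend on $v$. If $v$ is outside it, the real interaction coincides with this run, and the output is not in $P_1$. ∎

### C.6 Proof of Theorem 5.1

If Assumption 2.3 fails, then some $m$ slacks of some $P_b$ sum to less than $\rho$ at a point $x\in P_b$. Let $J$ be the agent slacks among them, and let $S$ be the coordinates that are not among them. Then $|J|=|S|=k\ge1$.

Let $A=(h_{b,j}(i))_{j\in J,\,i\in S}$, with columns $A_i$. We have $\|Ax_S\|_\infty\le\rho$, and some $i\in S$ has $x_i\ge1/(2k)$. Choose a vector $\nu$ with $\|\nu\|=1$ that is orthogonal to the other $k-1$ columns and depends only on them. Then
$$|\nu\cdot A_i|\le2k\rho.$$

Now fix $b$, $J$, $S$ and $i$. Condition on $U_2(\cdot,b)$ and on the other columns of $A$. The entries of $A_i$ remain independent, with densities at most $\psi$. Since $\|\nu\|_\infty\ge1/k$, the variable $\nu\cdot A_i$ has density at most $k\psi$. So the displayed event has probability at most $4m^2\psi\rho$.

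There are at most $mn\binom{m+n}m$ choices of $(b,J,S,i)$, so the total probability is at most $\beta$. Finally,
$$\log(1/\rho)=O\big(\min\{m,n\}\log(m+n)+\log(\psi/\beta)\big),$$
and the round bound follows from the second term of the minimum in Theorem 3.1. ∎
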